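\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Short Proofs for Non-uniformly Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kamiyama's non-uniform stability unifies super-stability and strong stability
of one-to-one matchings in bipartite graphs with ties.
We give short self-contained proofs of his results on this notion.
First, we decide existence by a polynomial-time algorithm with a single
deletion rule.
Next, we prove the linear description of the convex hull of the non-uniformly
stable matchings by squaring the cumulative weights along the preference lists.
This writes every feasible point as the midpoint of two explicit feasible
points, and it needs neither Hall's theorem nor linear programming duality.
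Finally, the same computation shows that these matchings, when they exist,
form a distributive lattice up to indifference.
\end{abstract}

\section{Introduction}

The stable matching problem of Gale and Shapley~\cite{GS62} asks for a
one-to-one matching between two groups of agents from which no pair wants to
deviate. When preferences contain ties, there are several ways to say that a
pair wants to deviate, and Irving~\cite{Irving94} studied three of them.
For super-stability it is enough that neither agent loses.
For strong stability one of the two must also gain, and for weak stability
both must gain.

Kamiyama~\cite{Kamiyama24} introduced non-uniform stability, in which each pair
is assigned either the first rule or the second. He proved three results.
The existence of a non-uniformly stable matching can be decided in polynomial
time. The convex hull of these matchings is described by a natural system of
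linear inequalities. When they exist, they form a distributive lattice up to
indifference. Our purpose is to prove these results, in the same generality,
by simpler arguments.

In Section~\ref{section:algorithm}, we treat the existence problem.
The algorithm of \cite{Kamiyama24} has two nested loops and three rules for
deleting edges. We replace it by an algorithm with one loop and one rule.

Section~\ref{section:polytope} contains our main contribution, a new proof of
the polyhedral theorem. The proof in \cite{Kamiyama24}, which follows Hu and
Garg~\cite{HG21}, takes nine lemmas and four claims. It finds two matchings in
the support of a feasible point $x$ by Hall's theorem, perturbs $x$ along
their difference, and checks the tight inequalities case by case.
We replace all of this by a formula.
Choose one of the two groups and, along the preference list of each of its
agents, replace every cumulative weight $t$ of $x$ by $t^2$.
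The cumulative weights of the other group then change from $t$ to
$1-(1-t)^2$, so the new point is feasible: we only have to square both sides
of each stability inequality. The two groups give two points whose midpoint is
$x$. Hence $t=t^2$ at an extreme point. For strict preferences this finishes
the proof, and for ties it remains to perturb along one cycle.

In Section~\ref{section:structure}, we apply the same lemma to the midpoint of
two non-uniformly stable matchings. This gives the lattice without any
analysis of alternating paths and cycles.

We use two standard facts. A maximum-size matching in a bipartite graph can be
found in polynomial time~\cite{HK73}, and a bounded polyhedron is the convex
hull of its extreme points. No result on stable matchings is assumed.

\subsection{Related work}

For strict preferences, the polyhedral theorem is due to Vande
Vate~\cite{VV89} and Rothblum~\cite{Rothblum92}. Roth, Rothblum, and Vande
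Vate~\cite{RRV93} showed by linear programming duality that the inequality of
every edge in the support of a feasible point is tight. Teo and
Sethuraman~\cite{TS98} used this to round all cumulative weights at a common
threshold. K\"onemann, Pashkovich, and Toth~\cite{KPT16} gave an inductive
proof. With ties, Kunysz~\cite{Kunysz18} settled the strongly stable case by
duality (see also \cite{JNO23}). Hu and Garg~\cite{HG21} settled the
super-stable case and reproved Kunysz's theorem by Hall's theorem.

Three ingredients of our polyhedral proof have precedents.
The count that proves Lemma~\ref{lemma:square}(ii) is a version with ties of
the tightness property above. Xiao~\cite[Lemma~3.6]{Xiao26} obtains that
property, for kernels in line multigraphs, by such a count of squares.
Writing $t$ as the average of $t^2$ and $2t-t^2$ is a classical device, used
for instance to show that the extreme positive contractions of an operator
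algebra are projections.
The final cycle argument is the usual one for the bipartite matching polytope,
and it also ends the proof in \cite{Kamiyama24}.
The step that we have not seen elsewhere is that the terms of the count, read
as two vectors, are themselves feasible. Because of this step, we never have
to extract a matching from a fractional point, whether by Hall's theorem or by
rounding.

Our algorithm follows the scheme of proposals and deletions of
Irving~\cite{Irving94} and Manlove~\cite{Manlove99}. Alternating paths from a
single uncovered vertex were used for strong stability by Kavitha, Mehlhorn,
Michail, and Paluch~\cite{KMMP07}, and minimal violators of Hall's condition
drive the auction of Demange, Gale, and Sotomayor~\cite{DGS86}. The count at
the end of Section~\ref{section:key} is that of \cite[Claim~1]{Kamiyama24}.
Kamiyama~\cite{Kamiyama26} has extended his algorithm to matroids, which we do
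not consider. The lattices of super-stable and of strongly stable matchings
are due to Spieker~\cite{Spieker95} and Manlove~\cite{Manlove02}, respectively.

\section{Preliminaries}

We write $\mathbb{R}_+$ for the non-negative reals, and $x(D)$ for the sum of
the coordinates of a vector $x$ indexed by a set $D$.

\subsection{Setting}

An instance consists of a finite simple bipartite graph $G=(V,E)$ with sides
$V_1,V_2$, a partition of $E$ into two possibly empty sets $E_1,E_2$, and
preferences. We regard an edge as the set of its two ends, and the notation
$e=(v,w)$ indicates that $v\in V_1$ and $w\in V_2$.
For $F\subseteq E$, the set of edges of $F$ at a vertex $u$ is $F(u)$.
For a matching $\mu$, we also write $\mu(u)$ for its edge at $u$, with
$\mu(u)=\emptyset$ if $\mu$ does not cover $u$.

The preference of $u\in V$ is a complete and transitive relation $\succsim_u$
on $E(u)\cup\{\emptyset\}$, with strict part $\succ_u$ and indifference
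$\sim_u$, such that $e\succ_u\emptyset$ for all $e\in E(u)$.
A \emph{tie at $u$} is an equivalence class of $\sim_u$ in $E(u)$, possibly a
singleton.

\subsection{Non-uniform stability}

We say that an edge $e$ \emph{challenges} a matching $\mu$ if
$e\succsim_u\mu(u)$ at both ends $u$ of $e$.
A challenging edge $e\notin\mu$ \emph{blocks} $\mu$ if $e\in E_1$, or if
$e\succ_u\mu(u)$ at some end $u$.
A matching with no blocking edge is \emph{non-uniformly stable}, and from now
on we simply call it \emph{stable}.
The cases $E_1=E$ and $E_2=E$ are super-stability and strong stability.
By definition, $\mu$ is stable if and only if the following holds.
\begin{description}
\item[(S)]
If $e$ challenges $\mu$, then $e\sim_u\mu(u)$ at both ends $u$ of $e$.
If moreover $e\in E_1$, then $e\in\mu$.
\end{description}

\subsection{Notation}

For $F\subseteq E$, let $\chi_F\in\{0,1\}^E$ be its characteristic vector, let
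$V(F)$ be the set of ends of its edges, and let $V_i(F):=V(F)\cap V_i$.
For $X\subseteq V_1$, let $F(X):=\bigcup_{v\in X}F(v)$ and
$\Gamma_F(X):=V_2(F(X))$.

For $e\in E(u)$, let $E[\succ_u e]:=\{f\in E(u)\mid f\succ_u e\}$, and define
$E[\succsim_u e]$ and $E[\sim_u e]$ in the same way.
A set $D\subseteq E(u)$ is an \emph{upper set at $u$} if
$E[\succsim_u e]\subseteq D$ for all $e\in D$.
In particular, $E(u)$, $E[\succ_u e]$, and $E[\succsim_u e]$ are upper sets
at $u$.

\section{Algorithm}
\label{section:algorithm}

The algorithm maintains a set $F\subseteq E$ of remaining edges, which
determines three further sets.
\begin{itemize}
\item
$T$ is the set of edges $e=(v,w)\in F$ such that $e\succsim_v f$ for all
$f\in F(v)$.
\item
$A:=T\cup(E\setminus F)$.
\item
$L$ is the set of edges $e=(v,w)\in T$ such that every
$f\in A(w)\setminus\{e\}$ satisfies
\[
e\succ_w f,\qquad\text{or else}\qquad e\sim_w f\ \text{ and }\ f\in T\cap E_2.
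\]
\end{itemize}
One may think of $T$ as the current proposals, of $A$ as all proposals made so
far, and of $L$ as the current proposals that could be accepted.

\begin{description}
\item[Step 1.]
Set $F:=E$.
\item[Step 2.]
Compute $T$, $A$, $L$, and a maximum-size matching $\mu\subseteq L$.
If $\mu$ covers $V_1(F)$, go to Step~4.
\item[Step 3.]
Choose $r\in V_1(F)$ not covered by $\mu$. Let $N$ be the set of vertices of
$V_1$, including $r$, that can be reached from $r$ by a $\mu$-alternating path
in $L$. Delete $T(N)$ from $F$ and return to Step~2.
\item[Step 4.]
Output $\mu$ if it covers $V_2(A)$, and {\bf No} otherwise.
\end{description}

Step~3 deletes at least the non-empty set $T(r)$. Hence Step~2 is executed at
most $|E|+1$ times, and the running time is polynomial.

\begin{lemma}\label{lemma:yes}
A matching $\mu$ output in Step~4 is stable.
\end{lemma}
\begin{proof}
Let $f=(v,w)\notin\mu$ challenge $\mu$. If $f\in F$, then $\mu$ covers $v$, so
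$\mu(v)\in T$, and $f\succsim_v\mu(v)$ gives $f\in T$. Thus $f\in A$ in any
case. It follows that $\mu$ covers $w$, so $\mu(w)\in L$. As
$f\succsim_w\mu(w)$, the definition of $L$ gives $f\sim_w\mu(w)$ and
$f\in T\cap E_2$. Now $f$ and $\mu(v)$ both lie in $T$, so $f\sim_v\mu(v)$.
Hence $f$ does not block $\mu$.
\end{proof}

For the converse we use the next lemma, which is proved in
Section~\ref{section:key}.

\begin{lemma}\label{lemma:key}
Suppose that $F$ contains a stable matching $\sigma$ when Step~2 is executed.
Then $\sigma$ covers $V_2(A)$. If Step~3 follows, then
$\sigma\cap T(N)=\emptyset$.
\end{lemma}

\begin{theorem}\label{theorem:algorithm}
In polynomial time, the algorithm outputs a stable matching if there is one,
and {\bf No} otherwise.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:yes}, it suffices to show that a matching is output
whenever a stable matching $\sigma$ exists. By Lemma~\ref{lemma:key} and
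induction, $\sigma\subseteq F$ throughout, and in Step~4 we have
\[
|V_2(A)|\le|\sigma|\le|V_1(F)|=|\mu|.
\]
Since $\mu\subseteq A$, it follows that $\mu$ covers $V_2(A)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:key}}
\label{section:key}

A vertex $v\in V_1$ always loses its whole best remaining tie at once. So it
strictly prefers each of its deleted edges to each of its remaining edges.
Let $f=(v,w)\in A\setminus\sigma$. Since $\sigma\subseteq F$, we have
$f\succsim_v\sigma(v)$, and this preference is strict unless both $f$ and
$\sigma(v)$ lie in $T$. Thus (S) gives
\begin{equation}\label{eq:proposal}
\sigma(w)\succ_w f,\qquad\text{or else}\qquad
\sigma(w)\sim_w f,\quad f\in T\cap E_2,\quad\text{and}\quad\sigma(v)\in T.
\end{equation}
This shows that $\sigma$ covers $V_2(A)$ and, by the definition of $L$, that
$\sigma\cap T\subseteq L$.

Suppose that Step~3 follows. Since $\mu$ has no augmenting path in $L$, it
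matches every vertex of $\Gamma_L(N)$ to a vertex of $N\setminus\{r\}$. Hence
$|\Gamma_L(N)|<|N|$. For each $v\in N$, switching $\mu$ along an alternating
path from $r$ to $v$ gives a matching in $L$ that covers $N\setminus\{v\}$.
Hence $|\Gamma_L(X)|\ge|X|$ for every proper subset $X$ of $N$.

Now let $X:=\{v\in N\mid\sigma(v)\notin T\}$. As $\sigma\cap T\subseteq L$,
the $\sigma$-partners of the vertices of $N\setminus X$ form a set
$Y\subseteq\Gamma_L(N)$ of size $|N|-|X|$. No edge $f=(v,w)\in L$ joins $X$
to $Y$. Indeed, for such an edge \eqref{eq:proposal} would give
$\sigma(w)\succ_w f$ with $\sigma(w)\in T\subseteq A$, contrary to $f\in L$.
Therefore
\[
|\Gamma_L(X)|\le|\Gamma_L(N)|-|Y|<|X|.
\]
So $X=N$, which means that $\sigma\cap T(N)=\emptyset$. \qed

\section{Polyhedral Characterization}
\label{section:polytope}

This section does not depend on Section~\ref{section:algorithm}.
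Let ${\bf P}$ be the convex hull of the characteristic vectors of the stable
matchings, and let ${\bf S}$ consist of all $x\in\mathbb{R}_+^E$ with
\begin{align}
x(E(u))&\le1 &&(u\in V),\label{eq:degree}\\
x(e)+\sum_{w\in e}x(E[\succ_w e])&\ge1 &&(e\in E_1),\label{eq:super}\\
x(E[\sim_u e])+\sum_{w\in e}x(E[\succ_w e])&\ge1
&&(e\in E_2,\ u\in e).\label{eq:strong}
\end{align}
The following is \cite[Theorem~2]{Kamiyama24}. Both sets may be empty.

\begin{theorem}\label{theorem:polytope}
${\bf P}={\bf S}$.
\end{theorem}

We derive it from two lemmas. Given $x$, an edge $e$, and an end $u$ of $e$,
we write
\[
a_u(e):=x(E[\succ_u e]),\qquad b_u(e):=x(E[\succsim_u e]).
\]

\begin{lemma}\label{lemma:integer}
The integer points of ${\bf S}$ are exactly the characteristic vectors of the
stable matchings.
\end{lemma}
\begin{proof}
The non-negative integer solutions of \eqref{eq:degree} are the vectors
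$x=\chi_\mu$ with $\mu$ a matching. If $e=(v,w)$ does not challenge $\mu$, then
$a_v(e)+a_w(e)\ge1$, and the inequalities for $e$ hold. If $e$ challenges
$\mu$, then $a_v(e)=a_w(e)=0$. In this case \eqref{eq:super} says that
$e\in\mu$, and \eqref{eq:strong} says that $e\sim_u\mu(u)$ at both ends.
This is (S).
\end{proof}

The second lemma is the heart of the argument. It is proved in
Section~\ref{section:square}.

\begin{lemma}\label{lemma:square}
Let $x\in{\bf S}$. For $i\in\{1,2\}$, define $y_i\in\mathbb{R}_+^E$ by
\[
y_i(e):=x(e)\bigl(a_u(e)+b_u(e)\bigr),
\qquad\text{where $u$ is the end of $e$ in $V_i$.}
\]
Then the following hold.
\begin{description}
\item[(i)]
$y_i(D)=x(D)^2$ for every upper set $D$ at a vertex of $V_i$.
\item[(ii)]
$y_1+y_2=2x$, and $x(E(u))\in\{0,1\}$ for every $u\in V$.
\item[(iii)]
$y_1,y_2\in{\bf S}$.
\end{description}
\end{lemma}

To see where the formula comes from, let $u\in V_i$ draw two edges
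independently according to $x$ and keep the worse one, tossing a coin if they
are tied. It keeps $e$ with probability $y_i(e)$.

\begin{proof}[Proof of Theorem~\ref{theorem:polytope}]
The polyhedron ${\bf S}$ is bounded. By Lemma~\ref{lemma:integer}, it is
therefore enough to show that each extreme point $x$ of ${\bf S}$ is integral.
Parts (ii) and (iii) of Lemma~\ref{lemma:square} force $y_1=y_2=x$. By (i),
every upper set $D$ then satisfies $x(D)=x(D)^2$, that is, $x(D)\in\{0,1\}$.
A tie is a difference of two nested upper sets, so it also has weight $0$
or $1$.

Suppose that $K:=\{e\in E\mid 0<x(e)<1\}$ is not empty. A tie at $u$ that
meets $K$ has weight $1$. So it contains at least two edges of $K$, and by
\eqref{eq:degree} it contains all of $K(u)$. Hence $K$ contains a cycle, which
is even because $G$ is bipartite. Let $z\in\mathbb{R}^E$ be alternately $+1$
and $-1$ on this cycle and $0$ elsewhere. For small $\varepsilon>0$, the
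vectors $x\pm\varepsilon z$ are non-negative and give every tie the same
weight as $x$ does. So they satisfy \eqref{eq:degree} and \eqref{eq:strong},
and also \eqref{eq:super} for $e\notin K$. For $e=(v,w)\in K\cap E_1$, the
integer $a_v(e)+a_w(e)$ is at least $1-x(e)>0$, so \eqref{eq:super} holds even
without its first term. Thus $x\pm\varepsilon z\in{\bf S}$, contrary to the
extremality of $x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:square}}
\label{section:square}

Fix $i\in\{1,2\}$. For an edge $e$ with ends $u\in V_i$ and $w\in V_{3-i}$,
the inequalities \eqref{eq:super} and \eqref{eq:strong} read, respectively,
\begin{gather}
x(e)+a_u(e)\ge1-a_w(e),\label{eq:super2}\\
b_u(e)\ge1-a_w(e)\qquad\text{and}\qquad a_u(e)\ge1-b_w(e).\label{eq:strong2}
\end{gather}
Since $b_u(e)\ge x(e)+a_u(e)$, and likewise at $w$, \eqref{eq:super2} implies
\eqref{eq:strong2}. So \eqref{eq:strong2} holds for every edge.

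\medskip\noindent{\bf (i)}
On a tie $C$ at $u\in V_i$, the functions $a_u$ and $b_u$ take constant values
$a$ and $b$, and $x(C)=b-a$. Hence $y_i(C)=b^2-a^2$. The sum of these terms
over the ties in $D$, from best to worst, telescopes to $x(D)^2$.

\medskip\noindent{\bf (ii)}
Adding the two inequalities in \eqref{eq:strong2} and multiplying by $x(e)$
gives $y_1(e)+y_2(e)\ge2x(e)$ for every edge $e$. On the other hand, (i) and
\eqref{eq:degree} give
\[
y_1(E)+y_2(E)=\sum_{u\in V}x(E(u))^2\le\sum_{u\in V}x(E(u))=2x(E).
\]
So equality holds for every edge and for every vertex.

\medskip\noindent{\bf (iii)}
By (i) and (ii), every upper set $D$ at a vertex of $V_{3-i}$ satisfies
\[
1-y_i(D)=1-2x(D)+y_{3-i}(D)=(1-x(D))^2.
\]
Thus, for $u\in V_i$ and $w\in V_{3-i}$, replacing $x$ by $y_i$ squares each
of the numbers
\[
a_u(e),\quad b_u(e),\quad x(E(u)),\qquad
1-a_w(e),\quad 1-b_w(e),\quad 1-x(E(w)).
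\]
They all lie in $[0,1]$, so \eqref{eq:degree} and \eqref{eq:strong2} are
preserved. For $e\in E_1$, \eqref{eq:super2} is preserved because
\[
y_i(e)+a_u(e)^2\ge x(e)\bigl(x(e)+2a_u(e)\bigr)+a_u(e)^2
=\bigl(x(e)+a_u(e)\bigr)^2\ge\bigl(1-a_w(e)\bigr)^2.
\]
Hence $y_i\in{\bf S}$. \qed

\section{Structure}
\label{section:structure}

Let $\mu$ and $\sigma$ be any two stable matchings, and put
$x:=(\chi_\mu+\chi_\sigma)/2$. By Lemma~\ref{lemma:integer}, $x\in{\bf S}$.
We recover \cite[Theorems~3 and~4]{Kamiyama24} by applying
Lemma~\ref{lemma:square}(ii) to this point.

\begin{theorem}\label{theorem:cover}
Any two stable matchings $\mu,\sigma$ cover the same vertices.
\end{theorem}
\begin{proof}
A vertex $u$ covered by only one of them would have $x(E(u))=1/2$.
\end{proof}

The edge set $\mu\wedge\sigma$ is formed by taking the better of $\mu(v)$ and
$\sigma(v)$ for each $v\in V_1(\mu)$, and $\mu\vee\sigma$ by taking the worse.
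In both cases we take $\mu(v)$ if $\mu(v)\sim_v\sigma(v)$.

\begin{lemma}\label{lemma:closure}
If $\mu$ and $\sigma$ are stable matchings, then so are $\mu\wedge\sigma$ and
$\mu\vee\sigma$.
\end{lemma}
\begin{proof}
Let $u$ be an end of an edge $e\in\mu\cup\sigma$. The number $a_u(e)+b_u(e)$
equals $1$ if $\mu(u)\sim_u\sigma(u)$. Otherwise it equals $1/2$ or $3/2$,
according as $e$ is the better or the worse of $\mu(u)$ and $\sigma(u)$.
By Lemma~\ref{lemma:square}(ii), the numbers at the two ends of $e$ add up
to $2$. So $\mu\cup\sigma$ splits into three sets $H_0,H_1,H_2$. Both ends of
an edge of $H_0$ are indifferent between $\mu$ and $\sigma$. For
$i\in\{1,2\}$, an edge of $H_i$ is the strictly better one at its end in $V_i$
and the strictly worse one at its other end.

At a covered vertex $u$, either $\mu(u)$ and $\sigma(u)$ both lie in $H_0$, or
one lies in $H_1$ and the other in $H_2$. Hence
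$\xi_i:=(\mu\cap H_0)\cup H_i$ is a matching that covers $V(\mu)$. Moreover,
$\xi_1=\mu\wedge\sigma$ and $\xi_2=\mu\vee\sigma$.

Suppose that an edge $e$ with ends $u\in V_i$ and $w\in V_{3-i}$ challenges
$\xi_i$. Choose $\nu\in\{\mu,\sigma\}$ with $\nu(w)=\xi_i(w)$. Since
$e\succsim_u\xi_i(u)\succsim_u\nu(u)$, the edge $e$ also challenges $\nu$.
By (S) for $\nu$, both of these comparisons are indifferences, and
$e\sim_w\nu(w)=\xi_i(w)$. If $e\in E_1$, then also $e=\nu(w)\in\xi_i$.
Thus $\xi_i$ satisfies (S).
\end{proof}

Call $\mu$ and $\sigma$ \emph{equivalent} if $\mu(v)\sim_v\sigma(v)$ for all
$v\in V_1$.

\begin{theorem}\label{theorem:lattice}
If a stable matching exists, then $\wedge$ and $\vee$ induce operations on the
equivalence classes of stable matchings, under which these classes form a
distributive lattice.
\end{theorem}
\begin{proof}
For each $v\in V_1$, the classes of $\sim_v$ in $E(v)\cup\{\emptyset\}$ form a
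chain. Recording the class of $\mu(v)$ for every $v\in V_1$ maps the
equivalence classes of stable matchings injectively into the product of these
chains. Under this map, $\wedge$ and $\vee$ take the better and the worse
entry in each coordinate, so they are well defined on equivalence classes.
By Lemma~\ref{lemma:closure}, the image is closed under both operations. It is
therefore a sublattice of a product of chains, and hence distributive.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DGS86}
G.~Demange, D.~Gale, and M.~Sotomayor.
Multi-item auctions.
\emph{Journal of Political Economy}, 94:863--872, 1986.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{HK73}
J.~E. Hopcroft and R.~M. Karp.
An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs.
\emph{SIAM Journal on Computing}, 2:225--231, 1973.

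\bibitem{HG21}
C.~Hu and V.~K. Garg.
Characterization of super-stable matchings.
arXiv:2105.09602, 2021.

\bibitem{Irving94}
R.~W. Irving.
Stable marriage and indifference.
\emph{Discrete Applied Mathematics}, 48:261--272, 1994.

\bibitem{JNO23}
N.~Juarez, P.~Neme, and J.~Oviedo.
Marriage market with indifferences: A linear programming approach.
RedNIE Working Paper 17, 2020.

\bibitem{Kamiyama24}
N.~Kamiyama.
Non-uniformly stable matchings.
arXiv:2408.16271, 2024.

\bibitem{Kamiyama26}
N.~Kamiyama.
Non-uniformly stable common independent sets.
arXiv:2601.11153, 2026.

\bibitem{KMMP07}
T.~Kavitha, K.~Mehlhorn, D.~Michail, and K.~E. Paluch.
Strongly stable matchings in time $O(nm)$ and extension to the
hospitals-residents problem.
\emph{ACM Transactions on Algorithms}, 3(2), 2007.

\bibitem{KPT16}
J.~K\"onemann, K.~Pashkovich, and J.~Toth.
An elementary integrality proof of Rothblum's stable matching formulation.
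arXiv:1605.04427, 2016.

\bibitem{Kunysz18}
A.~Kunysz.
An algorithm for the maximum weight strongly stable matching problem.
In \emph{ISAAC 2018}, LIPIcs 123, pages 42:1--42:13, 2018.

\bibitem{Manlove99}
D.~F. Manlove.
Stable marriage with ties and unacceptable partners.
Technical Report TR-1999-29, University of Glasgow, 1999.

\bibitem{Manlove02}
D.~F. Manlove.
The structure of stable marriage with indifference.
\emph{Discrete Applied Mathematics}, 122:167--181, 2002.

\bibitem{RRV93}
A.~E. Roth, U.~G. Rothblum, and J.~H. Vande Vate.
Stable matchings, optimal assignments, and linear programming.
\emph{Mathematics of Operations Research}, 18:803--828, 1993.

\bibitem{Rothblum92}
U.~G. Rothblum.
Characterization of stable matchings as extreme points of a polytope.
\emph{Mathematical Programming}, 54:57--67, 1992.

\bibitem{Spieker95}
B.~Spieker.
The set of super-stable marriages forms a distributive lattice.
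\emph{Discrete Applied Mathematics}, 58:79--84, 1995.

\bibitem{TS98}
C.-P. Teo and J.~Sethuraman.
The geometry of fractional stable matchings and its applications.
\emph{Mathematics of Operations Research}, 23:874--891, 1998.

\bibitem{VV89}
J.~H. Vande Vate.
Linear programming brings marital bliss.
\emph{Operations Research Letters}, 8:147--153, 1989.

\bibitem{Xiao26}
H.~Xiao.
Kernels in line multigraphs and stable matchings: Hereditary integrality and
total dual integrality.
arXiv:2612.32165, 2026.

\end{thebibliography}

\end{document}
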